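\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hbbX}{\widehat{\mathbb{X}}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SL}{\mathrm{SL}_2(\mathbb{R})}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\title[The cost of universality]{The cost of universality for discrete-time signatures of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

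\begin{document}

\begin{abstract}
Solutions of differential equations driven by a piecewise linearly interpolated Gaussian process can be approximated in $L^p$ by linear functionals of its time-extended signature. We study how the necessary truncation level grows with the number $n$ of equidistant observations of a $d$-dimensional fractional Brownian motion, at a fixed small accuracy and in the worst case over smooth compactly supported vector fields. For Hurst parameter $H<1/4$, the logarithm of the level is of order $n^{1-4H}$ if $d\ge3$, and of order $n^{1-4H}/\log n$ if $d=2$. For $H=1/4$ and $d\ge3$ it is of order $\log n$. The level stays bounded if $H>1/4$ or $d=1$. The lower bounds come from an explicit equation on a compact quotient of $\SL$ and hold already for approximation in probability.
\end{abstract}

\maketitle

\section{Introduction}

A signature model describes the response of a system to a data stream as a linear combination of iterated integrals of that stream. Two parameters determine what is computed: the number of observations that are interpolated, and the level at which the signature is truncated. Universal approximation theorems say that some finite level achieves any prescribed accuracy. They leave open whether this level remains moderate as the observations become more frequent.

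Building on the weighted spaces of \cite{CST23}, Ceylan and Pr\"omel \cite{CP26} prove such theorems for piecewise linear paths on a fixed partition. They obtain $L^p$-approximation of non-anticipative functionals of interpolated Gaussian processes, including fractional Brownian motion with Hurst parameter $H>1/4$. For Brownian motion they also treat random ordinary differential equations (ODEs), and they show that one linear functional approximates the solution of a stochastic differential equation along all sufficiently fine partitions of a nested sequence.

On a fixed partition the restriction $H>1/4$ is easily removed, because a finite-dimensional Gaussian vector always satisfies the moment condition of \cite[Theorem~3.4]{CP26}. Discrete-time signatures are therefore universal in a range where there is no canonical continuous-time signature. One may ask whether they remain efficient there. The divergence of the L\'evy area for $H\le1/4$, due to Coutin and Qian \cite{CQ02}, does not settle this question. The area of the interpolated path, for instance, is represented exactly at level two on every partition.

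In this paper we answer the question for random ODEs with smooth compactly supported vector fields, driven by a $d$-dimensional fractional Brownian motion interpolated on $n$ equal intervals. Let $N$ be the least level at which a linear functional, which may depend on $n$, approximates the solution to a fixed small accuracy in $L^p$. If $H>1/4$ or $d=1$, then $N$ is bounded in $n$ (Proposition~\ref{prop:bounded}). In contrast, our main result is that in the worst case
\begin{equation}\label{eq:main}
\log N\asymp
\begin{cases}
n^{1-4H}, & H<1/4,\ d\ge3,\\
n^{1-4H}/\log n, & H<1/4,\ d=2,\\
\log n, & H=1/4,\ d\ge3.
\end{cases}
\end{equation}
The upper bounds hold for every equation in the class (Theorem~\ref{thm:upper}). The lower bounds hold for an autonomous equation without drift that does not depend on $n$ (Theorems~\ref{thm:three} and~\ref{thm:two}). Thus, for $d\ge2$, universality extends below $H=1/4$ only at a stretched exponential truncation level. We do not identify the constants in \eqref{eq:main}, and for $H=1/4$, $d=2$ we prove only a polynomial upper bound on $N$.

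Convergence rates in the truncation level are obtained in \cite{HSS26,ABPR26}, and discretization errors at a fixed level for $H>1/4$ in \cite{Hub26}. For $H\le1/4$, the question of local rough path lifts is studied in \cite{CF26}. The closest earlier work is that of Hairer \cite{Hai24}. He shows that equations driven by mollified fractional Brownian motion with $H\le1/4$, multiplied by a suitable vanishing factor, converge in law to diffusions along Lie brackets. His theorem suggests the time scale used below. It concerns a bounded number of intervals of that length, whereas \eqref{eq:main} requires exponential estimates over a diverging number of dependent intervals. We know of no earlier bound, from above or below, for the growth of $N$ when $H\le1/4$ and $d\ge2$.

The proof compares $N$ with the expansion of the solution flow and borrows several ideas. We write the noise as a sum of independent pulses, in the spirit of \cite{CM95}. Its iterated integrals are estimated by the Poincar\'e inequality, as in \cite{LOTT24,GK24}. Growth of random matrix products is deduced from a spectral gap in a unitary representation, a method that goes back to Furstenberg \cite{Fur63}; see \cite{Gol22} for non-stationary products. For $d=2$ we use the averaging argument of Powers \cite{Pow75}. The logarithm in that case arises because there is only one area. It is analogous to the singularity of the Lyapunov exponent of nearly diagonal random matrices in \cite{GG22}.

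\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:noise} contains the estimates on interpolated fractional Brownian motion. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

Our reference for rough paths is \cite{FV10}. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$. We freely use hypercontractivity: on polynomials of bounded degree in Gaussian variables, all $L^r$-norms with $1\le r<\infty$ are equivalent.

\subsection{Discrete-time signatures and random ODEs}

For a continuous path $x$ of bounded variation and an interval $J$, let $S(x)_J$ be the signature of $x$ over $J$. Its level $k$ is $S^{(k)}(x)_J$, and its coordinate at the word $I=i_1\cdots i_k$ is
\[
S^I(x)_J=\int_{u_1<\dots<u_k\text{ in }J}\dd x^{i_1}_{u_1}\cdots\dd x^{i_k}_{u_k}.
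\]
Tensor products are written by juxtaposition. A linear functional of level $N$ is a linear combination of coordinates with $|I|\le N$. By the shuffle identity, a polynomial of degree $K$ in such functionals is a linear functional of level $KN$.

Let $X$ be a $d$-dimensional fractional Brownian motion on $[0,1]$ with Hurst parameter $H\in(0,1)$. Let $X^n$ be its linear interpolation at the points $j/n$, and put $\hX^n_t=(t,X^n_t)$ and $\hbbX^n_t=S(\hX^n)_{[0,t]}$. Time is the coordinate with index $0$. Given $V_0,\dots,V_d\in C_c^\infty(\R^m;\R^m)$ and $y_0\in\R^m$, we consider
\begin{equation}\label{eq:ode}
\dd Y^n_t=\sum_{i=0}^dV_i(Y^n_t)\dd\hX^{n,i}_t,\qquad Y_0^n=y_0.
\end{equation}
For $1\le p<\infty$ and $\epsilon>0$, let $N_p(n,\epsilon)$ be the least level of an $\R^m$-valued linear functional $\boldsymbol\ell$ such that
\[
\E\int_0^1|Y^n_t-\boldsymbol\ell(\hbbX^n_t)|^p\dd t\le\epsilon^p.
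\]
We define $N_0(n,\epsilon)$ in the same way by the condition $\E\int_0^1\bigl(|Y^n_t-\boldsymbol\ell(\hbbX^n_t)|\wedge1\bigr)\dd t\le\epsilon$. Clearly $N_0\le N_p$. For $H\le1/4$ we set
\[
\kappa_n:=n^{1-4H}\quad\text{if }H<1/4,\qquad \kappa_n:=\log n\quad\text{if }H=1/4.
\]

\subsection{Estimates from rough path theory}

Fix $q=9/2$, and let $\nn{x}_J$ be the homogeneous $q$-variation norm on $J$ of the step-four lift of $x$. Then $\nn{x}_J^q$ is superadditive in $J$, and $|S^{(k)}(x)_J|\le C\nn{x}_J^k$ for $k\le4$. Adjoining a scalar path $h$ gives, by \cite[Section~9.4]{FV10},
\begin{equation}\label{eq:pair}
\nn{(h,x)}_J\le C\bigl(\|h\|_{1\text{-var};J}+\nn{x}_J\bigr).
\end{equation}
Let $\Psi_J$ be the flow over $J$ of $\dd y=\sum_iV_i(y)\dd x^i$, with $V_i\in C_c^\infty$. By \cite[Theorem~10.26 and Corollary~10.15]{FV10},
\begin{align}
\Lip(\Psi_J)&\le C\exp(C\nn{x}_J^q),\label{eq:lip}\\
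\Bigl\|\Psi_J-\sum_{|I|\le4}S^I(x)_J\,V_I\id\Bigr\|_{C^1}&\le C\nn{x}_J^5\qquad\text{if }\nn{x}_J\le c,\label{eq:euler}
\end{align}
where $V_I=V_{i_1}\cdots V_{i_k}$ acts as a differential operator. To obtain the $C^1$-norm in \eqref{eq:euler}, one applies the cited estimate to the joint equation for the flow and its Jacobian, cut off outside a ball. The same cut-off gives \eqref{eq:euler} for a matrix equation $\dd G=G\sum_iE_i\dd x^i$ started at the identity, with $E_{i_1}\cdots E_{i_k}$ in place of $V_I\id$. We write $e^{W}$ for the time-one flow of a vector field $W$.

\section{Signatures of interpolated fractional Brownian motion}\label{sec:noise}

In this section $H\le1/4$, and we work on the integer grid. We bound the first four levels of the signature from above, and the conditional fluctuations of the area from below.

For $k\neq0$ put $w_k=|k|^{2H}-\frac12|k+1|^{2H}-\frac12|k-1|^{2H}$. Then $w_k\asymp|k|^{2H-2}$ and $\sum_{k\ne0}w_k=1$. Let $\zeta_{ij}$, for integers $i<j$, be independent standard Gaussian vectors in $\R^d$, which we call \emph{pulses}. Set $\zeta_{ji}=-\zeta_{ij}$ and
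\[
\Delta_i:=\sum_{j\ne i}\sqrt{w_{i-j}}\,\zeta_{ij}.
\]
Each component of $(\Delta_i)$ has variance $1$ and covariance $-w_{i-j}$, so it is a fractional Gaussian noise. Let $B$ be the piecewise linear path with $B_0=0$ and increment $\Delta_i$ on the step $[i-1,i]$. Since $N_p$ depends only on the law of $X^n$, we may take $X^n_t=n^{-H}B_{nt}$. We write $S_J=S(B)_J$, $S_{s,t}=S_{[s,t]}$ and $A^{ab}_J=\frac12(S^{ab}_J-S^{ba}_J)$. For $u\ge1$ let
\[
v(u):=u\quad\text{if }H<1/4,\qquad v(u):=u\log(eu)\quad\text{if }H=1/4.
\]

The pulse $\zeta_{ij}$ affects only the steps $i$ and $j$, with opposite signs. If $J$ has integer endpoints and length $M$, the weights $w_{i-j}$ of the pulses with exactly one step in $J$ therefore sum to $\Var(B^1_M)=M^{2H}$.

\begin{lemma}\label{lem:moments}
Let $J$ have integer endpoints and length $M$, and let $1\le r<\infty$.
\begin{enumerate}
\item[(i)] We have $\E[\nn{B}_J^r]^{1/r}\le C_rv(M)^{1/4}$.
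\item[(ii)] If $d=2$, $H<1/4$ and $U=e_1e_2-e_2e_1$, then for $1\le k\le4$,
\[
\bigl\|S^{(k)}_J-\exp(A^{12}_JU)^{(k)}\bigr\|_{L^r}\le C_rM^{H+(k-1)/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b_0=1$, $b_1(u)=u^H$, $b_2=v^{1/2}$, $b_3=b_1b_2$ and $b_4=v$, so that $b_k\le v^{k/4}$. We show by induction on $k\le4$ that
\begin{equation}\label{eq:ind}
\|S^{(k)}_{s,t}\|_{L^r}\le C_r\,b_k(1\vee(t-s)).
\end{equation}
By Chen's identity, stationarity and hypercontractivity, it suffices at each level to treat $[s,t]=[0,M]$ and $r=2$. Below, $b_k$ and $v$ without an argument are evaluated at $M$.

\textit{Step~1: Variances.} For a polynomial $F$ in $\Delta_1,\dots,\Delta_M$, the Gaussian Poincar\'e inequality in the pulses reads
\[
\Var F\le\sum_{i<j}w_{j-i}\,\E|\nabla_jF-\nabla_iF|^2,
\]
where $\nabla_i$ is the gradient in $\Delta_i$. For $1\le i\le M$ we have $\nabla_i^aS_{0,M}=\int_{i-1}^iS_{0,u}e_aS_{u,M}\dd u$. Hence, for $i<i+l\le M$,
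\[
(\nabla^a_{i+l}-\nabla^a_i)S_{0,M}=\int_{i-1}^iS_{0,u}\,[S_{u,u+l},e_a]\,S_{u+l,M}\dd u.
\]
Denote the levels of the three signatures on the right by $f,h,g$. The induction hypothesis gives
\begin{equation}\label{eq:var}
\Var S^{(k)}_{0,M}\le CM^{2H}b_{k-1}^2+C\sum_{\substack{f+h+g=k-1\\h\ge1}}b_f^2b_g^2\,\Sigma_h,\qquad
\Sigma_h:=M\sum_{l=1}^{M}l^{2H-2}b_h(l)^2,
\end{equation}
where the first term accounts for the pulses with one step in $[0,M]$. We have $\Sigma_1\le Cv$. For $h=2,3$ the function $b_h(l)^2/l$ is non-decreasing, so $\Sigma_h\le CM^{2H}b_h^2$. Thus \eqref{eq:var} is at most $Cb_k^2$. Moreover, for $k=4$ every term is $O(M^{4H}v)$, except those with $h=1$ and $\{f,g\}=\{0,2\}$.

\textit{Step~2: Means.} The mean $\mu_I=\E S^I_{0,M}$ vanishes unless every letter occurs an even number of times, and it is invariant under relabelling the letters. We have $\mu_{11}=M^{2H}/2$ and $\mu_{1111}=M^{4H}/8$. With $\varphi(u)=\E(B^1_u)^2$, independence and time reversal give
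\[
\mu_{1122}=\frac14\int_0^M\varphi'(u)\varphi(M-u)\dd u.
\]
Here $\varphi=\varphi_0-\varphi_1$, where $\varphi_0$ interpolates $j^{2H}$ linearly and $\varphi_1$ is the periodic extension of $u(1-u)$. The term containing $\varphi_1$ twice vanishes, since $\varphi_1(M-u)=\varphi_1(u)$. In the other terms we place the derivative on the monotone function $\varphi_0$, integrating by parts if necessary. This yields $\mu_{1122}=O(M^{4H})$. The shuffle identity gives
\begin{equation}\label{eq:shuffle}
\mu_{1122}+\mu_{1212}+\mu_{1221}=M^{4H}/8,\qquad (S^{12})^2=4S^{1122}+2S^{1212}.
\end{equation}
Therefore $\mu_{1212}=O(v)$ and $\mu_{1221}=-\mu_{1212}+O(M^{4H})$. This completes the proof of \eqref{eq:ind}.

\textit{Step~3: Proof of (i).} For $t-s\le1$ we have $\|S^{(k)}_{s,t}\|_{L^r}\le C_r(t-s)^k$. Together with \eqref{eq:ind}, this gives $\|S^{(k)}_{s,t}\|_{L^r}\le C_r(v(M)(t-s)/M)^{k/4}$ for all $s<t$ in $J$. As $1/q<1/4$, assertion (i) follows from Kolmogorov's criterion in the step-four group, see \cite[Appendix~A]{FV10}.

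\textit{Step~4: Proof of (ii).} For $k\le3$ use \eqref{eq:ind} and $S^{(2)}=A^{12}U+\frac12(S^{(1)})^2$. For $k=4$, apply Step~1 to the projection of $S^{(4)}$ onto the orthogonal complement of $U^2$. Since $[S^{(1)},e_a]\in\R U$, the projection removes the area from the exceptional terms, and these also become $O(M^{4H}v)$. By Step~2 the projected mean is $O(M^{4H})$. Thus $S^{(4)}=ZU^2+O_{L^2}(M^{2H+1/2})$ for a scalar random variable $Z$. The second identity in \eqref{eq:shuffle} shows that $Z=\frac12(A^{12})^2+O_{L^2}(M^{2H+1/2})$, and (ii) follows.
\end{proof}

Given finitely many non-overlapping intervals with integer endpoints, call a pulse \emph{internal} if both of its steps lie in the same one of them. The \emph{external $\sigma$-field} $\cG$ of the family is generated by all other pulses. Conditioning on $\cG$ amounts to integrating over the finitely many internal pulses. Given $\cG$, the increment sequences in the different intervals are independent. The total increment over each interval is $\cG$-measurable, and so is every step outside the intervals.

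\begin{lemma}\label{lem:area}
Let $J$ be an interval of such a family, of length $M\ge4$. Then, for all real numbers $\gamma_{ab}$,
\[
\Var\Bigl(\sum_{a<b}\gamma_{ab}A_J^{ab}\Bigm|\cG\Bigr)\ge c\,v(M)\sum_{a<b}\gamma_{ab}^2,
\qquad\text{and}\qquad \bigl\|\E[A_J^{12}\mid\cG]\bigr\|_{L^2}\le M^{2H}.
\]
\end{lemma}

\begin{proof}
We have $A_J^{ab}=\frac12\sum_{i,k}\operatorname{sgn}(k-i)\Delta^a_i\Delta^b_k$, the sum being over the steps in $J$. The products $\zeta^a_{ij}\zeta^b_{kl}$ of internal pulses, with $a<b$, are orthonormal and orthogonal to all affine functions of the internal pulses. If $i<k<j<l$, the coefficient of this product in $A_J^{ab}$ is $\sqrt{w_{j-i}w_{l-k}}$. Grouping these quadruples by $L=l-i$, we find that the squared coefficients sum to at least
\[
c\sum_{L=3}^{M-1}(M-L)L^2L^{4H-4}\ge c\,v(M).
\]
This proves the first bound. The conditional mean is obtained by setting the internal pulses to zero. Every remaining pulse in $A^{12}_J$ has exactly one step in $J$, so the squared coefficients sum to at most $M^{4H}/4$.
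\end{proof}

\section{Upper bounds on the truncation level}\label{sec:upper}

We first bound the truncation level by the Lipschitz constant of the flow, and then estimate this constant.

\subsection{Approximation of stable flows}

Here $H\in(0,1)$ is arbitrary. Let $\Lambda_n$ be the supremum of the Lipschitz constants of the flow of \eqref{eq:ode} over all subintervals of $[0,1]$.

\begin{proposition}\label{prop:stable}
For every equation \eqref{eq:ode}, $1\le p<\infty$ and $\epsilon>0$, there are $c,C>0$ such that for all $n,L\ge1$,
\[
\P(\Lambda_n>L)\le c\quad\Longrightarrow\quad N_p(n,\epsilon)\le Cn^{14}L^4.
\]
\end{proposition}

\begin{proof}
\textit{Step~1.} For $a\in(\R^{d+1})^n$ put $\Phi_n(a)=e^{a_n\cdot V}\circ\dots\circ e^{a_1\cdot V}(y_0)$. The vector fields have compact support, so $|\Phi_n|\le R$ for some $R$ independent of $n$. We have $Y^n_t=\Phi_n(a(t))$, where
\[
a_j(t)=\hX^n_{t\wedge(j/n)}-\hX^n_{t\wedge((j-1)/n)}.
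\]
Let $\Omega_0=\{\Lambda_n\le L,\ \max_j|a_j(1)|\le C_0\}$. For $c$ small and $C_0$ large, both independent of $n$, we have $2R\,\P(\Omega_0^c)^{1/p}\le\epsilon/2$. By Gronwall's lemma, $\|e^{\alpha\cdot V}-e^{\alpha'\cdot V}\|_\infty\le C|\alpha-\alpha'|$ whenever $|\alpha|\le C_0$. Replacing the entries of $a(t)$ one at a time, starting with the first, we get on $\Omega_0$
\[
|Y^n_t-\Phi_n(z)|\le CL|a(t)-z|_1\qquad\text{for all }z\in(\R^{d+1})^n.
\]

\textit{Step~2.} Fix a Schwartz probability density $\chi$ on $\R$ whose Fourier transform is supported in $[-1,1]$. Let $F$ be the convolution of $\Phi_n$, in every scalar variable, with $\beta\chi(\beta\,\cdot)$. Then $|F|\le R$, and on $\Omega_0$
\[
|Y^n_t-F(z)|\le CL\bigl(|a(t)-z|_1+n/\beta\bigr).
\]
By Bernstein's inequality, each partial derivative of $F$ of order $K$ is bounded by $R\beta^K$. The Taylor polynomial $P$ of $F$ of degree $K-1$ therefore satisfies $|F(z)-P(z)|\le R(\beta|z|_1)^K/K!$.

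\textit{Step~3.} Let $g_j$ be the Bernstein polynomial of degree $D$ of the indicator of $((j-1)/n,j/n]$. On $[0,1]$ it takes values in $[0,1]$ and has total variation at most $2$. By Chebyshev's inequality, its $L^1$-distance from the indicator is at most $CD^{-1/2}$. The quantities
\[
z_j(t)=\int_0^tg_j(s)\dd\hX^n_s
\]
are linear functionals of $\hbbX^n_t$ of level $D+1$, with coefficients independent of $t$. If $Z$ is the maximal speed of $\hX^n$, then
\[
|z(t)-a(t)|_1\le CnD^{-1/2}Z,\qquad |z(t)|_1\le CnZ,\qquad \|Z\|_{L^r}\le Cn^2\sqrt r\quad(r\ge1).
\]
Consequently,
\[
\|Y^n-P(z)\|_{L^p(\mathrm dt\otimes\P)}\le\frac\epsilon2+CL\Bigl(\frac{n^3}{\sqrt D}+\frac n\beta\Bigr)+R\Bigl(\frac{C\beta n^3}{\sqrt K}\Bigr)^K.
\]
This is at most $\epsilon$ if $\beta$, $D$ and $K$ are sufficiently large constant multiples of $nL$, $n^6L^2$ and $\beta^2n^6$, respectively. Finally, $P(z(t))$ is a linear functional of level $K(D+1)$.
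\end{proof}

The next statement is a routine variant of the argument for \cite[Corollary~5.2]{CP26}. We include it for comparison.

\begin{proposition}\label{prop:bounded}
If $H>1/4$ or $d=1$, then $\sup_nN_p(n,\epsilon)<\infty$ for every equation \eqref{eq:ode}, $1\le p<\infty$ and $\epsilon>0$.
\end{proposition}

\begin{proof}
The processes $Y^n$ converge uniformly in probability to a process $Y$. For $H>1/4$ this follows from \cite[Chapters~10 and~15]{FV10}, and for $d=1$ from \cite{Sus78}. Being uniformly bounded, they converge in $L^p(\mathrm dt\otimes\P)$.

Define $a(t)$ as above, with $k$ in place of $n$ and with $\hX_t=(t,X_t)$ in place of its interpolation. This changes only the last non-zero entry, so $|\Phi_k(a(t))-Y^k_t|$ is at most a constant times the modulus of continuity of $\hX$ at $1/k$. Fix $k$ so large that $\Phi_k(a)$ is within $\epsilon/4$ of $Y$ in $L^p$.

Put $z_j(t)=\int_0^tg_j\dd\hX$, defined through integration by parts. Then $|z_j(t)|\le3\|\hX\|_\infty$ for every $D$. Approximating $\hX$ by smooth paths shows that $z(t)\to a(t)$ as $D\to\infty$. The function $\Phi_k$ is bounded and continuous, and $\|\hX\|_\infty$ has Gaussian tails. Choosing $D$, then $\beta$, then $K$ large, we thus make $P(z)$ be within $\epsilon/2$ of $Y$ in $L^p$. Since $\hX^n\to\hX$ uniformly and $\|\hX^n\|_\infty\le\|\hX\|_\infty$, the same functional evaluated on $\hX^n$ is within $\epsilon$ of $Y^n$ for all large $n$. The finitely many other $n$ are covered by Proposition~\ref{prop:stable}.
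\end{proof}

\subsection{Growth of the flow for $H\le1/4$}

In dimension two the flow follows a single Lie bracket for a long time. To state this, let $d=2$ and $H<1/4$, and put
\[
\theta=n^{-H},\quad x=\theta B,\quad \delta=\theta^{(1-4H)/5},\quad M=\lfloor(\delta/\theta)^4\rfloor,\quad K_0=\lceil\delta^{-4}\log^2n\rceil.
\]
A \emph{cell} is a subinterval of $[0,2n]$ of length $M$ with integer endpoints. A \emph{chain} is a union of at most $K_0$ consecutive cells. Let $\Psi_J$ be the flow of $V_0,V_1,V_2$ driven by $u\mapsto(u/n,x_u)$, and let $W=[V_1,V_2]$.

\begin{lemma}\label{lem:planar}
There are $c_0>0$ and events $\Omega_n$ with $\P(\Omega_n)\to1$ on which the following holds. For every chain $J$ with $\nn{x}_J^2\le c_0\log n$,
\[
\Psi_J=e^{sW}\circ R\qquad\text{with}\qquad|s-\theta^2A^{12}_J|\le1,\quad\|R-\id\|_{C^1}\le\delta^{1/4}.
\]
Moreover, $\nn{x}_J\le1$ for every cell $J$. For a fixed matrix equation $\dd G=G(E_1\dd x^1+E_2\dd x^2)$, the same holds in the form $G_J=R\,e^{s[E_1,E_2]}$ with $\|R-\mathrm{Id}\|\le\delta^{1/4}$.
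\end{lemma}

\begin{proof}
We have $\theta M^{1/4}\le\delta$, $\theta M^H\le\delta^5$ and $M/n\le\delta^5$. Let $\Omega_n$ be the event that every cell $J$ satisfies
\[
\nn{x}_J\le\delta^{0.9}\qquad\text{and}\qquad\max_{k\le4}\bigl|S^{(k)}(x)_J-\exp(\theta^2A_J^{12}U)^{(k)}\bigr|\le\delta^{4.5}.
\]
Since $\delta$ is a negative power of $n$, Lemma~\ref{lem:moments} with large $r$ and a union bound give $\P(\Omega_n)\to1$. We work on $\Omega_n$ with $n$ large.

Apply \eqref{eq:pair} on a cell, with the time coordinate rescaled to unit length. This shows that all signature coordinates of level at most four containing the letter $0$ are $O(M/n)$. Also $|\theta^2A^{12}_J|^3=O(\delta^{5.4})$. Hence \eqref{eq:euler} and Taylor's formula yield, for every cell,
\[
\bigl\|\Psi_J-e^{\theta^2A_J^{12}W}\bigr\|_{C^1}\le C\delta^{4.5}.
\]

Now let the chain $J$ consist of the cells $J_1,\dots,J_k$, and put $s_j=\theta^2\sum_{i\le j}A^{12}_{J_i}$. By Chen's identity, $s_j$ differs from $\theta^2A^{12}_{J_1\cup\dots\cup J_j}$ by at most $(K_0\delta^{4.5})^2\le1$. Thus $|s_j|\le1+Cc_0\log n$. Write
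\[
\Psi_J=e^{s_kW}\circ R_k\circ\dots\circ R_1,\qquad R_j=e^{-s_jW}\circ\Psi_{J_j}\circ e^{s_{j-1}W}.
\]
The first two derivatives of $e^{sW}$ are bounded by $Ce^{C|s|}$. Therefore $\|R_j-\id\|_{C^1}\le Cn^{Cc_0}\delta^{4.5}\le\delta^{4.4}$ if $c_0$ is small. As $K_0\delta^{4.4}=o(\delta^{1/4})$, the claim follows. For matrices, use $R_j=e^{s_{j-1}[E_1,E_2]}G_{J_j}e^{-s_j[E_1,E_2]}$ and $R=R_1\cdots R_k$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $H\le1/4$. For every equation \eqref{eq:ode}, $1\le p<\infty$ and $\epsilon>0$, there is $C$ such that $N_p(n,\epsilon)\le\exp(C\kappa_n)$ for all $n\ge2$. If $d=2$ and $H<1/4$, then $N_p(n,\epsilon)\le\exp(C\kappa_n/\log n)$.
\end{theorem}

\begin{proof}
It suffices to treat large $n$. Let $M'$ be the largest integer with $v(M')\le n^{4H}$. Then $[0,n]$ is covered by $O(\kappa_n)$ consecutive intervals of length $M'$. On each of them, the time-extended driver has norm $O(1)$ in $L^q$, by Lemma~\ref{lem:moments}(i) and \eqref{eq:pair}. Multiplying the bounds \eqref{eq:lip} gives $\E\log\Lambda_n\le C\kappa_n$. Markov's inequality and Proposition~\ref{prop:stable} prove the first assertion, because $\log n\le C\kappa_n$.

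For the second, cover $[0,n]$ by $O(\kappa_n/\log^2n)$ consecutive chains of $K_0$ cells. On $\Omega_n$, cut each such chain $J$ from left to right into maximal subchains that satisfy the hypothesis of Lemma~\ref{lem:planar}. The union of two successive pieces violates this hypothesis. By superadditivity, the number of pieces is at most
\[
2+2\bigl(\nn{x}_J^2/(c_0\log n)\bigr)^{q/2}.
\]
This has bounded expectation by Lemma~\ref{lem:moments}(i), since $\theta^4K_0M\le C\log^2n$.

Any subinterval of a piece consists of a subchain and at most two parts of cells. By Lemma~\ref{lem:planar} and \eqref{eq:lip}, its flow has Lipschitz constant at most $n^C$. Hence $\E[1_{\Omega_n}\log\Lambda_n]\le C\kappa_n/\log n$, and we conclude as before.
\end{proof}

\section{Lower bounds on the truncation level}\label{sec:lower}

In this section $H\le1/4$ and $d\ge2$. We construct the equation that attains the orders in \eqref{eq:main}.

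\subsection{A random ODE on a compact homogeneous space}

Let $\Gamma$ be a discrete cocompact subgroup of $\SL$, for example the preimage of the fundamental group of a closed orientable hyperbolic surface. Embed the compact three-manifold $\mathcal M=\Gamma\backslash\SL$ smoothly in $\R^6$. Put
\[
E_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad E_2=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad E_3=[E_1,E_2]=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
\]
and $E_i=0$ for $i>3$. For $\lambda\ge1$ we consider \eqref{eq:ode} with
\begin{equation}\label{eq:example}
y_0=\Gamma,\qquad V_0=0,\qquad V_i(y)=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\,y\,e^{s\lambda E_i}\quad(y\in\mathcal M,\ 1\le i\le d),
\end{equation}
where the $V_i$ are extended to $C_c^\infty(\R^6;\R^6)$.

Let $\theta=\lambda n^{-H}$ and $x=\theta B$. Let $G_J$ be the solution over $J$ of $\dd G=G\sum_{i=1}^dE_i\dd x^i$, started at the identity. Then $Y^n_t=\Gamma G_{[0,nt]}$. Matrices carry the operator norm, and the constants $c,C$ in this section do not depend on $\lambda$.

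\begin{proposition}\label{prop:oscillation}
Let $p_*>0$, and let $L_n>0$ satisfy $\theta L_n^2\to\infty$. Suppose that $\P(\|G_{[1,nt]}\|\ge L_n)\ge p_*$ for all $t\in[\frac12,1]$ and all large $n$. Then $N_0(n,cp_*)\ge c\,\theta L_n^2$ for all large $n$.
\end{proposition}

\begin{proof}
Since $\Gamma$ is discrete and $\mathcal M$ is compact, there are $r_0,\epsilon_1>0$ such that
\begin{equation}\label{eq:inj}
|ye^Z-y|\ge\epsilon_1\qquad\text{for all }y\in\mathcal M\text{ and }Z\in\mathfrak{sl}_2\text{ with }r_0/2\le\|Z\|\le2r_0.
\end{equation}
Fix $t\ge1/2$ and condition on all pulses except $\zeta_{01}$. This determines $G=G_{[1,nt]}$. The numbers $\|G^{-1}E_1G\|$ and $\|G^{-1}E_2G\|$ are the squared lengths of the two rows of $G$. We can therefore choose $i\in\{1,2\}$ with $\|G^{-1}E_iG\|\ge\|G\|^2/2$.

Condition also on the components of $\zeta_{01}$ other than the $i$-th. What remains is a standard Gaussian variable $\xi=-\zeta_{01}^i$, and
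\[
Y^n_t=y(\xi):=\Gamma e^{z(\xi)}G,\qquad z(\xi)=z_0+\theta\sqrt{w_1}\,\xi E_i,
\]
where $\E\|z_0\|\le C\theta$. For large $n$, the event $\{\|G\|\ge L_n,\ \|z_0\|\le\sqrt\theta\}$ has probability at least $p_*/2$. We work on this event. Put
\[
s=\frac{r_0}{\|G^{-1}E_iG\|},\qquad h=\frac{s}{\theta\sqrt{w_1}}\le\frac{C}{\theta L_n^2}\le1.
\]
Uniformly in $\xi\in[0,1]$, we have $\log(e^{-z(\xi)}e^{z(\xi+h)})=s(E_i+o(1))$ as $n\to\infty$. Conjugation by $G$ multiplies norms by at most $\|G\|^2\le2r_0/s$. Hence $y(\xi+h)=y(\xi)e^Z$ with $\|Z\|=r_0+o(1)$, and \eqref{eq:inj} gives
\[
|y(\xi+h)-y(\xi)|\ge\epsilon_1\qquad\text{for all }\xi\in[0,1].
\]

If $\boldsymbol\ell$ has level $N$, then $\boldsymbol\ell(\hbbX^n_t)=P(\xi)$ is a polynomial of degree at most $N$. Choose $R$ with $\mathcal M\subset[-R,R]^6$, and let $Q$ be obtained by clipping each coordinate of $P$ to $[-R,R]$. Then $|y-Q|\le C(|y-P|\wedge1)$. Each non-constant coordinate of $P$ has at most $N$ intervals of monotonicity, so $Q$ has total variation at most $CN$. Therefore
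\[
\epsilon_1\le\int_0^1|Q(\xi+h)-Q(\xi)|\dd\xi+2\int_0^2|y-Q|\dd\xi\le CNh+C\,\E_\xi\bigl[|y-P|\wedge1\bigr].
\]
If $N\le c\theta L_n^2$ with $c$ small, the last expectation is bounded below by a positive constant. Integrating over the conditioning and over $t\in[\frac12,1]$ proves the claim.
\end{proof}

To show that $G_{[1,nt]}$ is large, let $\SL$ act on the circle of unit row vectors by $\omega\cdot g=\omega g/|\omega g|$. This map has Jacobian $|\omega g|^{-2}$, so
\[
(\rho(g)f)(\omega)=|\omega g|^{-1}f(\omega\cdot g)
\]
defines a representation by isometries of the real space $L^2(\mathbb S^1)$, with normalized arc length. It satisfies $\langle\rho(g)1,1\rangle\ge\|g\|^{-1}$.

Suppose that $J_1,\dots,J_K$ are consecutive intervals in $[1,n/2]$ starting at $1$. Suppose also that, given a $\sigma$-field $\cG$, the matrices $G_{J_j}$ are independent and all later steps are known. Then, for $t\ge1/2$,
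\begin{equation}\label{eq:product}
\E\bigl[\|G_{[1,nt]}\|^{-1}\bigm|\cG\bigr]\le\prod_{j=1}^K\|T_{J_j}\|,\qquad T_J:=\E[\rho(G_J)\mid\cG].
\end{equation}
Every factor is at most $1$.

\subsection{Three or more components}

For $d\ge3$ the brackets $[E_a,E_b]$ span $\mathfrak{sl}_2$, and the areas alone produce a spectral gap.

\begin{theorem}[Lower bound for $d\ge3$]\label{thm:three}
Let $H\le1/4$ and $d\ge3$. There is $\epsilon_0>0$ such that, for every $c_*>0$ and a suitable $\lambda$, equation \eqref{eq:example} satisfies
\[
N_0(n,\epsilon_0)\ge\exp(c_*\kappa_n)\qquad\text{for all large }n.
\]
\end{theorem}

\begin{proof}
Let $\tau\in(0,1)$ be a constant to be chosen, and let $M$ now be the largest integer with $\theta^4v(M)\le\tau^4$. Then $\theta^4v(M)\to\tau^4$ and $n/M\sim(\lambda/\tau)^4\kappa_n$. For large $n$ we can thus place $K\ge\lambda^4\kappa_n/3$ consecutive intervals of length $M$ in $[1,n/2]$, starting at $1$. Let $\cG$ be their external $\sigma$-field, and let $J$ be one of them. Constants do not depend on $\tau$ until it is fixed.

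\textit{Step~1.} Let $\|f\|_{L^2}=1$, and let $\varphi$ be $\cos2\vartheta$ or $\sin2\vartheta$, where $\vartheta$ is the angle on $\mathbb S^1$. Put
\[
F(g)=\int\varphi(\omega\cdot g)f(\omega)^2\dd\omega=\int\varphi\,(\rho(g)^*f)^2\dd\omega.
\]
By the Cauchy--Schwarz inequality, $|F(g)-F(g')|\le2\|\rho(g)^*f-\rho(g')^*f\|_{L^2}$. Applying this to two conditionally independent copies of $G_J$ gives
\begin{equation}\label{eq:gap}
\Var(F(G_J)\mid\cG)\le4\bigl(1-\|T_J^*f\|_{L^2}^2\bigr).
\end{equation}

\textit{Step~2.} For $Z\in\mathfrak{sl}_2$, let $\partial_Z$ be the vector field on $\mathbb S^1$ that generates $\omega\mapsto\omega\cdot e^{sZ}$. Put
\[
Z_1=\theta\sum_aS^a_JE_a,\qquad Z_2=\theta^2\sum_{a<b}A^{ab}_J[E_a,E_b].
\]
If $\nn{x}_J\le c$, then \eqref{eq:euler} gives $G_J=e^{Z_1+Z_2}+O(\nn{x}_J^3)$. Hence, uniformly in $\omega$,
\[
\varphi(\omega\cdot G_J)=\bigl(\varphi+\partial_{Z_1}\varphi+\tfrac12\partial_{Z_1}^2\varphi+\partial_{Z_2}\varphi\bigr)(\omega)+O(\nn{x}_J^3).
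\]
This also holds if $\nn{x}_J>c$, because all explicit terms are $O(1+\nn{x}_J^2)$. As $Z_1$ is $\cG$-measurable, we obtain
\[
F(G_J)=F_0+\theta^2\sum_{a<b}\gamma_{ab}A_J^{ab}+O(\nn{x}_J^3),\qquad\gamma_{ab}=\int(\partial_{[E_a,E_b]}\varphi)f^2\dd\omega,
\]
with $F_0$ being $\cG$-measurable.

The fields $\partial_{[E_a,E_b]}$ span the same space as $\partial_\vartheta$, $\cos2\vartheta\,\partial_\vartheta$ and $\sin2\vartheta\,\partial_\vartheta$. Integrating the identity
\[
\cos2\vartheta\,\partial_\vartheta(\sin2\vartheta)-\sin2\vartheta\,\partial_\vartheta(\cos2\vartheta)=2
\]
against $f^2$ shows that $\sum\gamma_{ab}^2\ge c$ for one of the two choices of $\varphi$, with $c$ independent of $f$. For this choice, Lemma~\ref{lem:area} yields
\[
\Var(F(G_J)\mid\cG)^{1/2}\ge c_1\tau^2-C_1\E[\nn{x}_J^6\mid\cG]^{1/2}.
\]

\textit{Step~3.} Call $J$ good if the subtracted term is at most $c_1\tau^2/2$. This condition does not involve $f$, so \eqref{eq:gap} gives $\|T_J\|\le1-c\tau^4$ for every good $J$. By Lemma~\ref{lem:moments}(i) we have $\E\nn{x}_J^6\le C\tau^6$. Thus $J$ fails to be good with probability at most $C\tau^2$, and we fix $\tau$ so that this is at most $1/8$.

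With probability at least $3/4$, at least half of the intervals are good. The product in \eqref{eq:product} is then at most $e^{-2c_2K}$ for some $c_2>0$. By Markov's inequality, $\P(\|G_{[1,nt]}\|\ge e^{c_2K})\ge1/2$ for large $n$ and all $t\ge1/2$. Since $\log(1/\theta)\le C\kappa_n$, Proposition~\ref{prop:oscillation} with $L_n=\exp(c_2\lambda^4\kappa_n/3)$ and $\lambda$ large proves the theorem.
\end{proof}

\subsection{Two components}

For $d=2$ the only bracket is $E_3$, whose flow has fixed points on the circle, and Step~2 above fails. Instead, we wait until the area has stretched by a power of $n$. A single pulse is then strong enough to move the fixed points apart.

\begin{theorem}[Lower bound for $d=2$]\label{thm:two}
Let $H<1/4$ and $d=2$. There are $c,\epsilon_0>0$ such that equation \eqref{eq:example} with $\lambda=1$ satisfies
\[
N_0(n,\epsilon_0)\ge\exp(c\,n^{1-4H}/\log n)\qquad\text{for all large }n.
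\]
\end{theorem}

\begin{proof}
\textit{Step~1: Stretching.} We claim that there are $p_0>0$ and integers $M_1\asymp\theta^{-4}\log^2n$ such that, for large $n$,
\begin{equation}\label{eq:stretch}
\P\bigl(\|G_{[0,M_1]}\|\ge\theta^{-4}\bigr)\ge p_0.
\end{equation}
Let $\eta\in(0,1)$ and $k\in\mathbb N$ be constants. In the notation of Lemma~\ref{lem:planar}, take consecutive chains $J_1,\dots,J_k$ of $\lceil\eta^2K_0\rceil$ cells each, with union $[0,M_1]$ and external $\sigma$-field $\cG$. Then $\theta^4|J_j|\sim\eta^2\log^2n$.

By Lemma~\ref{lem:area}, the variable $\alpha_j=\theta^2A^{12}_{J_j}$ has conditional standard deviation at least $c\eta\log n$, and $\E[\alpha_j\mid\cG]\to0$ in $L^2$. A centred Gaussian polynomial $Z$ of degree two satisfies $\E Z^+=\frac12\E|Z|\ge c\|Z\|_{L^2}$. The Paley--Zygmund inequality therefore gives $c_1>0$, independent of $\eta$ and $k$, with
\[
\P\bigl(\alpha_j-\E[\alpha_j\mid\cG]\ge2c_1\eta\log n\bigm|\cG\bigr)\ge2c_1.
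\]
By Lemma~\ref{lem:moments}(i) with $r=4$, the event $\{\nn{x}^2_{J_j}>c_0\log n\}$ has probability at most $C\eta^2$. Its conditional probability thus exceeds $c_1$ with probability at most $C'\eta^2$. Put $k=\lceil2/(c_1\eta)\rceil$, and fix $\eta$ so small that $kC'\eta^2\le1/4$.

For large $n$, with probability at least $1/2$, each of the $k$ conditionally independent events
\[
\{\alpha_j\ge c_1\eta\log n+1,\ \nn{x}^2_{J_j}\le c_0\log n\}
\]
now has conditional probability at least $c_1$. They all occur together with $\Omega_n$ with probability at least $p_0:=c_1^k/4$. In that case Lemma~\ref{lem:planar} gives
\[
G_{J_j}=e^{s_j}\bigl(\operatorname{diag}(1,0)+o(1)\bigr),\qquad s_j\ge c_1\eta\log n.
\]
Their product has norm at least $n^2/2\ge\theta^{-4}$, which proves \eqref{eq:stretch}.

\textit{Step~2: The effect of one pulse.} Let $J=[i-1,i+1]$, and condition on all pulses except $\zeta_{i,i+1}$. Then $u=\Delta_i+\Delta_{i+1}$ is known, while $\xi=(\Delta_i-\Delta_{i+1})/2$ is Gaussian with covariance $w_1\mathrm{Id}$ and some mean $\xi_0$. Call $J$ regular if $C_2^{-1}\le|u|\le C_2$ and $|\xi_0|\le C_2$. We fix $C_2$ so that this has probability at least $1-p_0/4$.

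For a unit column vector $\nu$, let $\cU_\nu=\{\omega\in\mathbb S^1:|\omega\nu|\le\theta^4\}$. We claim that, for regular $J$ and large $n$,
\begin{equation}\label{eq:anti}
\sup_{\omega,\nu}\,\P_\xi\bigl(\omega\cdot G_J^{\pm1}\in\cU_\nu\bigr)\le\theta^{1/3}.
\end{equation}
Identify $z\in\R^2$ with $z_1E_1+z_2E_2$, so that $G_J=e^{\theta(u/2+\xi)}e^{\theta(u/2-\xi)}$. On $\{|\xi|\le\log n\}$ we have $\|G_J^{\pm1}\|\le2$, and the Baker--Campbell--Hausdorff formula gives
\[
\log G_J=\theta u+\frac{\theta^2}2[\xi,u]+\frac{\theta^3}6[\xi,[\xi,u]]+O(\theta^4\log^4n).
\]
Hence $G_J=Q(\xi)+O(\theta^4\log^4n)$ for a matrix polynomial $Q$ of degree two. With $\xi\wedge u=\xi_1u_2-\xi_2u_1$, its constant, linear and quadratic parts are
\[
\mathrm{Id}+O(\theta),\qquad\frac{\theta^2}2(\xi\wedge u)E_3+O(\theta^3|\xi|),\qquad\frac{\theta^3}3(\xi\wedge u)(\xi_2E_2-\xi_1E_1).
\]
The matrices $\mathrm{Id},E_1,E_2,E_3$ span $\R^{2\times2}$, so $|\omega E\nu|\ge c$ for one of them, $E$. Consequently, the scalar polynomial $\omega Q(\xi)\nu$ has a coefficient of modulus at least $c\theta^3$. As $|\xi_0|\le C_2$, its conditional $L^2$-norm is at least $c\theta^3$ as well.

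By \cite[Theorem~8]{CW01}, a non-zero Gaussian polynomial $Z$ of degree at most two satisfies $\P(|Z|\le s\|Z\|_{L^2})\le C\sqrt s$. Therefore
\[
\P_\xi\bigl(|\omega G_J\nu|\le2\theta^4\text{ or }|\xi|>\log n\bigr)\le C(\theta\log^4n)^{1/2}\le\theta^{1/3}.
\]
This proves \eqref{eq:anti} for $G_J$. By the adjugate formula, $\omega G_J^{-1}\nu=\omega'G_J\nu'$ for unit vectors $\omega',\nu'$ that depend only on $\omega,\nu$. So \eqref{eq:anti} also holds for $G_J^{-1}$.

\textit{Step~3: The spectral gap.} Place $K\ge c\kappa_n/\log^2n$ consecutive intervals of length $M_1+4$ in $[1,n/2]$, starting at $1$. Split each of them as $J=J^-\cup J^0\cup J^+$, with lengths $2$, $M_1$ and $2$. Let $\cG$ now be the external $\sigma$-field of all the intervals $J^\pm$. Then $g=G_{J^0}$ is $\cG$-measurable, and $T_J=T_{J^-}\rho(g)T_{J^+}$. Call $J$ good if $\|g\|\ge\theta^{-4}$ and both $J^\pm$ are regular. By stationarity and \eqref{eq:stretch}, this has probability at least $p_0/2$.

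Let $J$ be good. The singular value decomposition of $g$ provides unit vectors $\nu,\nu'$ with $|\omega g|\ge\|g\|\,|\omega\nu|$ and $|\omega g\nu'|\le\|g\|^{-1}$ for all $\omega$. Thus $\omega\notin\cU_\nu$ implies $\omega\cdot g\in\cU_{\nu'}$. In terms of multiplication operators,
\[
\rho(g)=1_{\cU_\nu}\rho(g)+1_{\cU_\nu^c}\,\rho(g)\,1_{\cU_{\nu'}}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:anti},
\[
|T_{J^-}(1_{\cU_\nu}f)(\omega)|^2\le\theta^{1/3}\,\E\bigl[|\rho(G_{J^-})f(\omega)|^2\bigm|\cG\bigr].
\]
Integrating in $\omega$ gives $\|T_{J^-}1_{\cU_\nu}\|\le\theta^{1/6}$. The same argument for $G_{J^+}^{-1}$ gives $\|1_{\cU_{\nu'}}T_{J^+}\|=\|T_{J^+}^*1_{\cU_{\nu'}}\|\le\theta^{1/6}$. Hence $\|T_J\|\le2\theta^{1/6}$.

The proportion of good intervals has mean at least $p_0/2$, so it is at least $p_0/4$ with probability at least $p_0/4$. On this event the product in \eqref{eq:product} is at most
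\[
(2\theta^{1/6})^{p_0K/4}\le\exp(-2c_3\kappa_n/\log n)
\]
for some $c_3>0$. By Markov's inequality, Proposition~\ref{prop:oscillation} applies with $L_n=\exp(c_3\kappa_n/\log n)$ and $p_*=p_0/8$. Since $\log(1/\theta)=o(\kappa_n/\log n)$, the theorem follows.
\end{proof}

\begin{remark}
The lower bounds are caused by the linearity of the functional. Time and the integrals $\int_0^ts^k\dd X^n_s$ with $k<n$ determine $X^n$ on $[0,t]$, because a non-zero step function with at most $n$ pieces changes sign at most $n-1$ times. Hence $Y^n_t$ is exactly a non-linear function of the signature truncated at level $n$. For $H<1/4$ and $d\ge2$, Theorems~\ref{thm:three} and~\ref{thm:two} therefore give a superpolynomial gap between the levels needed by linear and by non-linear functionals.
\end{remark}

\end{document}
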